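\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\U}{\mathcal U}
\newcommand{\PP}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\go}[1]{\xrightarrow{#1}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\lin}{\sqsubseteq^{\mathsf{lin}}}

\title{Exponential barriers to the reduction of nondeterministic automata\\ by simulation and linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
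\noindent
Practical algorithms reduce nondeterministic finite automata (NFA) and B\"uchi automata (NBA) by quotienting, pruning and saturating them with respect to simulation preorders. We prove unconditional worst-case limits on these techniques. The limits hold even if the steps may be repeated arbitrarily often, undone, and applied to enlarged automata.

For $n=4m-1\ge 11$ we give a two-letter NFA with $n$ states that is equivalent to a one-state automaton. No sequence of such steps, using forward and backward simulations with any finite lookahead, gets below $n$ states without passing through an automaton with at least $\binom nm$ states, which is roughly $1.75^n$. Twice this number suffices.

We then define a polynomial-time preorder, based on linear programming, that collapses these automata. It is orthogonal to multipebble and lookahead simulation, a property that Clemente and Mayr asked for.

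Our main theorem shows that the combination of both methods still has an exponential barrier. There are universal NFA with $N$ states and $O(N)$ letters whose reduction to $o(N)$ states needs intermediate automata of size $2^{\Omega(N/k)}$, even if $k$-pebble simulations and arbitrary equivalences of positively weighted automata are allowed. For fixed $k$ this matches the subset construction up to the constant in the exponent. Both lower bounds extend to NBA.
\end{abstract}

\section{Introduction}\label{sec:intro}

Verification tools and decision procedures repeatedly need to make nondeterministic automata smaller and to compare their languages. Exact minimization is PSPACE-complete \cite{JR} and is hard even to approximate \cite{GS}. Tools therefore apply local transformations that are justified by simulation preorders \cite{SB,BG,EWS}. Clemente and Mayr \cite{CM} developed this approach systematically. They merge states (quotienting), delete transitions (pruning) and add transitions (saturation), guided by forward and backward simulations with lookahead. In their experiments much of the effect comes from iteration. One step enables the next, and a step that enlarges the automaton can lead to a smaller result in the end.

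Our goal is to determine how far such iteration can go. We prove three results: a nearly exact \emph{lower bound for simulation-based reduction}, an \emph{orthogonal preorder} that circumvents it, and a \emph{lower bound for the combination} of the two methods.

\subsection{Simulation-based reduction}

If intermediate automata may be arbitrarily large, then simulation is complete for NFA. Whenever $\LL(\A)\subseteq\LL(\B)$, there is a forward simulation from $\A$ to the subset automaton of $\B$, and a backward simulation from that automaton to $\B$ \cite{LV}. The question is whether a long sequence of small automata can replace this one large automaton.

PSPACE-hardness does not answer the question, because a sequence of polynomial-size automata may be exponentially long. Known separations, such as the strictness of the multipebble hierarchy \cite{Et}, concern a single simulation between two given automata.

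We formalize iterated reduction by \emph{derivations}. Their rules include the quotienting, pruning and saturation rules of \cite{CM} and the inverses of these rules. They also allow a move to any automaton that simulates the current one. The \emph{width} of a derivation is the largest number of states that occurs in it. Its length is not restricted.

Our hard instance $\PP_n$ has $n=4m-1$ states, which its two letters permute. More than half of the states are initial and more than half are accepting. By the pigeonhole principle it accepts every word. We show that removing even one state requires width $\binom nm$, and that width $2\binom nm$ suffices to remove all states but one (Theorem~\ref{thm:php}). The lower bound does not depend on the lookahead, and it stays exponential for every fixed number of pebbles.

\subsection{An orthogonal preorder}

In their conclusion, Clemente and Mayr ask for feasible under-approximations of language inclusion that are orthogonal to multipebble and lookahead simulation. They propose to use the transitive closure of the union of all the approximations.

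We give an orthogonal approximation that is computable in polynomial time (Theorem~\ref{thm:lin}); we have not evaluated it experimentally. This \emph{linear preorder} uses a linear program to compare numbers of traces. It proves an inclusion that has no simulation-based derivation of subexponential width, and it reduces $\PP_n$ to one state. Counting traces by linear algebra is classical \cite{Sch,SH,Tz}, and linear programs have been used to find simulations between weighted automata \cite{UH}. The new point is the separation from all iterated uses of simulation.

\subsection{Simulation and linear algebra combined}

We then add a rule that subsumes the linear preorder. It allows one to replace an automaton by any other that computes the same function, for some choice of positive weights on both. Every inclusion derived so far may be used in further quotienting, pruning and saturation. The resulting system contains the proposed transitive closure of the union. It also contains the inclusion tests for automata of bounded ambiguity \cite{SH}.

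Our main result is that this system still needs exponential width (Theorem~\ref{thm:lift} and Corollary~\ref{cor:main}). It is a lifting theorem. An unsatisfiable 3-CNF formula that survives $\ell$ levels of the Sherali--Adams hierarchy yields a universal NFA of linear size that needs width $2^{\Omega(\ell/k)}$, where $k$ is the number of pebbles.

\subsection{Phantom letters}

No property of the language can prove such bounds, since all automata in a reduction are equivalent. Instead we add a \emph{phantom letter} $\star$ to all small automata at once. Its transitions are determined by the groups that the loops of each automaton generate. In $\PP_n$ it acts like a permutation that violates the pigeonhole principle. We show that every rule preserves the acceptance of words with one $\star$. The one-state automaton accepts $\star$, and the hard instances do not.

The construction draws on several known ideas. Finite groups are the classical obstacle to finite equational axiomatizations of regular languages \cite{Con,Kr}. Ajtai \cite{Aj} proved lower bounds from models in which the pigeonhole principle fails. Our consistent families of cosets are a group version of the pebble-game strategies that characterize resolution width \cite{AD}. Subgroups of small index are used in a similar way for symmetric linear programs and circuits \cite{Ya,AnD}, although we assume no symmetry of the derivation. Sherali--Adams bounds have been lifted before in the setting of extended formulations \cite{CLRS}.

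\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|l}
techniques & instance & lower bound & upper bound & \\ \hline
simulations with any finite lookahead & $\PP_n$ & $\binom nm$ & $2\binom nm$ & Thm.~\ref{thm:php}\\[2pt]
\quad and $k$ pebbles & $\PP_n$ & $\binom{n}{\lceil 2m/(k+1)\rceil}$ & $2\binom nm$ & Thm.~\ref{thm:php}\\[2pt]
\quad and linear algebra & $\PP_n$ & $n$ & $n+1$ & Sec.~\ref{sec:lin}\\[2pt]
\quad and $k$ pebbles and linear algebra & $\A_\Phi$ & $2^{\Omega(N/k)}$ & $2^N$ & Cor.~\ref{cor:main}
\end{tabular}
\caption{Width needed to reduce a universal NFA to one state. Quotienting, pruning and saturation are allowed in every row. $\PP_n$ has $n=4m-1$ states and $\A_\Phi$ has $N$ states.}
\label{tab:summary}
\end{table}

\subsection*{Outline of the paper}

Table~\ref{tab:summary} collects the bounds. Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:deriv} defines derivations. Sec.~\ref{sec:phantom} constructs phantom letters, and Sec.~\ref{sec:pres} shows that the simulation-based rules preserve them. Sec.~\ref{sec:php} treats the automata $\PP_n$ and Sec.~\ref{sec:lin} the linear preorder. Sec.~\ref{sec:lift} proves the main theorem and the bounds for NBA. Sec.~\ref{sec:concl} lists open problems.

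\section{Preliminaries}\label{sec:prelim}

An \emph{automaton} $\A=(\Sigma,Q,I,F,\to)$ has a finite alphabet $\Sigma$, finitely many states $Q$, initial states $I$, accepting states $F$, and transitions $p\go\sigma q$. A \emph{trace} is a sequence of consecutive transitions. We write $p\go z q$ if some trace from $p$ to $q$ reads the word $z$. An NFA accepts a finite word by a trace that ends in $F$. An NBA accepts an infinite word by a trace that visits $F$ infinitely often.

For $S\subseteq Q$, let $\A[S]$ be $\A$ with initial set $S$, and let $\LL_\A(S)$ be the set of words accepted from $S$. We omit braces around single states, and put $\LL(\A)=\LL_\A(I)$. An NFA is \emph{universal} if it accepts every word, and $\U$ is the universal NFA with one state. Disjoint union is written $\uplus$. The \emph{mirror} of an NFA is obtained by reversing all transitions and exchanging $I$ and $F$.

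A \emph{forward simulation} from $\A$ to $\B$ is a relation $R$ between their states with three properties. Every initial state of $\A$ is related to an initial state of $\B$. If $p\,R\,q$ and $p$ is accepting, then so is $q$. If $p\,R\,q$ and $p\go\sigma p'$, then $q\go\sigma q'$ for some $q'$ with $p'\,R\,q'$. A \emph{backward simulation} is a forward simulation between the mirrors. For the direct, delayed and fair simulation games, and their multipebble and lookahead versions, we refer to \cite{CM}. The strict part of a preorder $\sqsubseteq$ is written $\sqsubset$.

A \emph{weighting} of an NFA assigns positive reals to its transitions, initial states and accepting states. It defines a \emph{series} $f\colon\Sigma^*\to\R$, where $f(z)$ is the sum, over all accepting traces on $z$ from an initial state, of the product of their weights. Thus $f(z)>0$ iff $z$ is accepted.

Permutations act on the right.

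\section{Derivations}\label{sec:deriv}

\subsection{The rules}

We use one condition that is implied by all the simulation games. It says that, after finite lookahead, the simulating automaton can commit to $k$ states. The letter $\#$ is reserved for marking accepting states of NBA.

\begin{definition}\label{def:local}
$\A$ is \emph{$k$-locally included} in $\B$ if $\LL(\A)\subseteq\LL(\B)$ and the following holds. Let $p_0\go{\sigma_0}p_1\go{\sigma_1}\cdots$ be an infinite trace of $\A$ from an initial state, with finitely many letters $\#$, and let $i\ge0$. Then there are $j\ge i$ and a set $S$ of at most $k$ states of $\B$, each reachable from an initial state by $\sigma_0\cdots\sigma_{i-1}$, such that
\[
\sigma_i\cdots\sigma_{j-1}\,\LL_\A(p_j)\subseteq\LL_\B(S).
\]
\end{definition}

The last inclusion remains true when $j$ is increased. A forward simulation gives a $1$-local inclusion.

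Fix $k\ge1$ and a bound $w$. Let $\le$ be the least preorder on NFA with at most $w$ states that is closed under the following rules and their mirror images. In the rules, $p\preceq q$ abbreviates $\A[p]\le\A[q]$. In their mirror images it compares the two copies of $\A$ in which $p$, respectively $q$, is the only accepting state.

\begin{description}
\item[(S) Simulation.] If $\A$ is $k$-locally included in $\B$, then $\A\le\B$.

\item[(R) Rewiring.] Let $\A$ and $\B$ differ only in their transitions. Then $\A\le\B\le\A$, provided that
\begin{enumerate}
\item for every $p\go\sigma r$ in $\B$ there is $p'\go\sigma r'$ in $\A$ with $p'\preceq p$ and $r\preceq r'$,
\item for every $p\go\sigma r$ in $\A$ there is $p\go\sigma r'$ in $\B$ with $r\preceq r'$, and
\item $\LL_\A(q)=\LL_\B(q)$ for every state $q$.
\end{enumerate}

\item[(P) Two-sided pruning.] Let $\sqsubseteq$ be a preorder that is a backward simulation from $\A$ to itself. Let $\B$ arise from $\A$ by deleting transitions. Suppose that for every deleted $p\go\sigma r$ there is $p'\go\sigma r'$ in $\A$ with $p\sqsubset p'$ and $r\preceq r'$. Then $\A\le\B$.

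\item[(L) Linear algebra.] If $\A$ and $\B$ have weightings with the same series, then $\A\le\B$.
\end{description}

For an NBA $\A$, let $\A^\#$ denote an NFA obtained by adding a $\#$-loop at every state of $F$ and declaring any superset of $F$ accepting. On NBA with at most $w$ states, $\le$ is the least preorder closed under (S), (R) and the following rule.

\begin{description}
\item[(M) Marking.] If $\A^\#\le\B^\#$, then $\A\le\B$.
\end{description}

\begin{definition}
If $\A\le\B$ holds for the parameters $w$ and $k$, we say that it has a \emph{derivation of width $w$ with $k$ pebbles}. A derivation is \emph{simulation-based} if it does not use (L).
\end{definition}

We do not require the premises of the rules to be efficiently checkable. This only strengthens the lower bounds.

\subsection{Techniques covered by the rules}\label{sec:covered}

Each transformation below turns $\A$ into an automaton $\B$ with $\A\le\B\le\A$, and the derivation uses no automaton larger than these two. So a reduction of $\A$ to $\B$ by such steps and their inverses gives a derivation of $\B\le\A$. As in \cite{CM}, simulation games are played on automata that have been completed by dead states.

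\paragraph{Simulation preorders.} Consider a direct, delayed or fair game (direct for NFA) with at most $k$ pebbles and any finite lookahead. Under a winning strategy, Duplicator's pebbles at time $i$ are determined by Spoiler's first $j$ transitions, for some $j$. Every accepting continuation by Spoiler is matched by an accepting trace through one of these pebbles. This is the condition of Definition~\ref{def:local}. Hence all these relations, and the transitive closure of their union, are contained in $\preceq$. For direct games on an NBA, forward or backward, the same holds in $\A^\#$ with all states accepting, since Duplicator can copy every $\#$-loop of Spoiler. Replacing an automaton by a fair simulation equivalent one, as in \cite{GBS}, is a use of (S) in both directions.

\paragraph{Dead states.} Removing or adding them is a use of (S). For a trace that reaches a state with empty language, take $S=\emptyset$.

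\paragraph{Saturation, and pruning at one endpoint.} The forward rules of \cite[Secs.~5 and 10]{CM}, including those for transient transitions, are instances of (R). For NFA, condition 3 follows from conditions 1 and 2 by induction on the length of words. For NBA it is the correctness of the rule, applied to each $\A[q]$. The backward rules are instances of the mirror of (R), applied to $\A^\#$ in the case of NBA.

\paragraph{Pruning at both endpoints.} These two rules of \cite[Sec.~5]{CM} are (P) and its mirror, again applied to $\A^\#$ for NBA. The converse $\B\le\A$ holds by (S).

\paragraph{Quotienting.} First saturate, so that a transition between two classes is present between all of their members. The result and the quotient are $1$-locally included in each other: a trace of the quotient is matched by choosing an accepting member of each class whenever there is one. Backward quotients are symmetric.

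\begin{remark}\label{rem:SH}
Rule (L) covers the inclusion test of Stearns and Hunt \cite{SH}. Let $f_\A$ and $f_\B$ count accepting traces, and suppose that $f_\B\le j$ and $\LL(\A)\subseteq\LL(\B)$. Then $f_\A\prod_{i=1}^j(i-f_\B)=0$. After moving the negative terms to the right, this equates a weighted union of automata, one of which is $\A$, with a weighted union of products that are all simulated by $\B$. For fixed $j$ we obtain a derivation of $\A\le\B$ of polynomial width.
\end{remark}

\begin{remark}
Trace inclusion and fixed-word simulation, which are PSPACE-complete, are not available as primitives. We also make no claim about the jumping preorders or the inclusion-preserving preprocessing of \cite{CM}.
\end{remark}

\section{Phantom letters}\label{sec:phantom}

Fix $w$ and $k$, a finite set $\Sigma_0$ of nonempty words without $\#$ (normally single letters), and a morphism $\varphi$ from $\Sigma_0^+$ onto a finite group $G$. All automata have at most $w$ states unless stated otherwise.

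\begin{definition}\label{def:consistent}
Consider a family of cosets of subgroups of index at most $w$ in $G$, and call its members \emph{good}. The family is \emph{$k$-consistent} if, for every good $C$ and all subgroups $H_1,\dots,H_k$ of index at most $w$,
\begin{itemize}
\item there is $g\in C$ such that $H_1g,\dots,H_kg$ are good, and
\item there is $g\in C$ such that $gH_1,\dots,gH_k$ are good.
\end{itemize}
\end{definition}

Fix such a family for this section and the next.

\subsection{Certificates}

Call two words of $\Sigma_0^+$ equivalent if they have the same image under $\varphi$ and induce the same relation on states in every automaton with at most $w$ states. The classes form a finite semigroup $M$. Let $e$ be an idempotent in the minimal ideal of $M$. Then $\Gamma=eMe$ is a group with identity $e$, and $\varphi(\Gamma)=G$. We fix a word for each $\gamma\in\Gamma$ and denote it by $\gamma$ as well. Products of elements of $\Gamma$ can thus be evaluated inside a word without affecting any automaton.

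A subgroup of $\Gamma$ is \emph{large} if its image in $G$ has index at most $w$. A coset of a large subgroup is \emph{good} if its image is good. The two properties of Definition~\ref{def:consistent} then hold in $\Gamma$ for large subgroups.

A state $p$ is \emph{recurrent} if $p\go e p$. In that case $H_p=\{\gamma\in\Gamma\mid p\go\gamma p\}$ is closed under products, so it is a subgroup. A \emph{certificate} for a pair of states $(x,y)$ is a coset $\alpha H_p\beta$, where $p$ is recurrent, $\alpha,\beta\in\Gamma$, and $x\go\alpha p\go\beta y$. The \emph{component} of a recurrent state $p$ is the set of states $q$ with $p\go\gamma q\go\delta p$ for some $\gamma,\delta\in\Gamma$.

\begin{lemma}\label{lem:cert}
Let $p$ be recurrent and let $x,y$ be states.
\begin{enumerate}
\item If $q$ is in the component of $p$ and $p\go\gamma q$, then $q\go{\gamma^{-1}}p$ and $H_q=\gamma^{-1}H_p\gamma$.
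\item The index of $H_p$ is at most the size of the component of $p$. In particular, $H_p$ is large.
\item $x\go\gamma y$ iff $\gamma$ lies in a certificate for $(x,y)$.
\item If $C$ is a certificate for $(x,y)$ and $\alpha\beta\in C$, then $C=\alpha H_q\beta$ for a recurrent $q$ with $x\go\alpha q\go\beta y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $q\go\delta p$. Then $(\gamma\delta)^{-1}\in H_p$, and $\delta(\gamma\delta)^{-1}=\gamma^{-1}$ leads from $q$ to $p$. The formula for $H_q$ follows.

(2) Since $e=\gamma\gamma^{-1}$, every $\gamma$ has a state $q_\gamma$ with $p\go\gamma q_\gamma\go{\gamma^{-1}}p$. If $q_\gamma=q_\delta$, then $\gamma\delta^{-1}\in H_p$.

(3) Every element of a certificate leads from $x$ to $y$. Conversely, a trace from $x$ to $y$ on $e^w\gamma$ repeats a state $q$ at two of the $w+1$ boundaries of the factors $e$. Then $eH_q\gamma$ is a certificate.

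(4) Write $C=\alpha_0H_{p_0}\beta_0$ with $x\go{\alpha_0}p_0\go{\beta_0}y$. After multiplying $\beta_0$ on the left by an element of $H_{p_0}$, we have $\alpha_0\beta_0=\alpha\beta$. Put $\delta=\alpha_0^{-1}\alpha$, choose $q$ with $p_0\go\delta q\go{\delta^{-1}}p_0$, and apply (1).
\end{proof}

\subsection{The letter $\star$}

\begin{definition}
We extend every automaton by a new letter $\star$, with $x\go\star y$ iff $(x,y)$ has a good certificate. We write $\ext q_\A$ for the set of words with \emph{at most one} $\star$ that are accepted from $q$, and $\ext\A$ for the union of these sets over the initial states.
\end{definition}

The words $e\star$, $\star$ and $\star e$ induce the same relation, because $\alpha=e\alpha$ and $\beta=\beta e$ in every certificate. The next lemma relates the phantom letter to real words.

\begin{lemma}\label{lem:transfer}
Let $x$ be a state and $v$ a word without $\star$.
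\begin{enumerate}
\item[(T1)] If $x$ accepts $\star v$ and $H_1,\dots,H_k$ are large, then $x$ accepts $\gamma v$ for some $\gamma$ such that all $H_i\gamma$ are good.
\item[(T2)] If $x$ accepts $\gamma v$ and $H\gamma$ is good, then $x$ accepts $h{\star}v$ for some $h\in H$.
\item[(T3)] $x$ accepts $\star v$ iff there are $\gamma\in\Gamma$ and a recurrent $p$ such that $x\go e p$, the state $p$ accepts $\gamma v$, and $H_p\gamma$ is good.
\end{enumerate}
\end{lemma}

\begin{proof}
For (T1), apply consistency to the good certificate that is used to read $\star$. Statement (T3) is Lemma~\ref{lem:cert}(4) with $\alpha=e$.

For (T2), let $x\go\gamma y$, where $y$ accepts $v$. Let $C=\alpha H_p\beta$ be a certificate for $(x,y)$ that contains $\gamma$. Then $C=\gamma K$ for a large subgroup $K$. By consistency there is $h\gamma\in H\gamma$ such that $h\gamma K=hC$ is good. Split $x\go\alpha p$ as $x\go{h^{-1}}x'\go{h\alpha}p$. Then $hC$ is a certificate for $(x',y)$, so $x$ accepts $h^{-1}{\star}v$.
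\end{proof}

\section{Simulation-based rules preserve phantom letters}\label{sec:pres}

The $\star$-transitions are recomputed whenever the automaton changes. Hence the usual correctness proofs of the rules do not apply to them. Lemmas~\ref{lem:S} and~\ref{lem:R} hold for both NFA and NBA.

\subsection{Simulation}

\begin{lemma}\label{lem:S}
If $\A$ is $k$-locally included in $\B$, then $\ext\A\subseteq\ext\B$.
\end{lemma}

\begin{proof}
For words without $\star$ this is part of the definition. Let $\A$ accept $u{\star}v$. By (T3), the word $ue$ leads from an initial state to a recurrent state $p$ that accepts $\star v$. Consider a trace on $ue^\omega$ that is in $p$ after every factor $e$. Apply Definition~\ref{def:local} with $i=|ue|$. We obtain $t\ge0$ and a set $S$ of at most $k$ states of $\B$, reachable by $ue$, such that $e^t\LL_\A(p)\subseteq\LL_\B(S)$.

By Lemma~\ref{lem:cert}(3,4), each $s\in S$ has a recurrent state $q_s$ of $\B$ that is reachable by $ue$ and satisfies $q_s\go e s$. By (T1), $p$ accepts some $\gamma v$ such that all $H_{q_s}\gamma$ are good. Some $s\in S$ accepts $e^t\gamma v$, so $q_s$ accepts $\gamma v$. By (T3), $\B$ accepts $u{\star}v$.
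\end{proof}

The construction of $\star$ is symmetric. Mirroring all automata and words, and passing to the opposite group, preserves consistency and reverses the $\star$-transitions. So every lemma of this section has a mirror image for NFA.

\subsection{Rewiring}

\begin{lemma}\label{lem:R}
In the situation of rule (R), suppose that $p\preceq q$ implies $\ext p_\A\subseteq\ext q_\A$. Then $\ext q_\A=\ext q_\B$ for all states $q$.
\end{lemma}

\begin{proof}
Condition 3 deals with words without $\star$.

Let $q$ accept $u{\star}v$ in $\B$. By (T3), $q\go{ue}p$ in $\B$, where $p$ is recurrent in $\B$, accepts some $\gamma v$, and $H_p\gamma$ is good. Here $H_p$ is computed in $\B$. By condition 3, $p$ accepts $\gamma v$ in $\A$ too. By (T2), $h{\star}v\in\ext p_\A$ for some $h\in H_p$. By condition 1, every transition $x\go\sigma y$ of $\B$ satisfies $\sigma\ext y_\A\subseteq\ext x_\A$. Apply this along a trace of $\B$ from $q$ to $p$ on $ueh^{-1}$. It gives $ueh^{-1}h{\star}v\in\ext q_\A$, and thus $u{\star}v\in\ext q_\A$.

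Conversely, let $q$ accept $u{\star}v$, and hence $ue^w{\star}v$, in $\A$. By condition 2 there is a trace of $\B$ from $q$ on $ue^w$ along which every state accepts the rest of the word in $\A$. It repeats a state $p$ at two boundaries of the factors $e$. So $p$ is recurrent in $\B$, we have $q\go{ue}p$ in $\B$, and $p$ accepts $\star v$ in $\A$. By (T1), $p$ accepts in $\A$ a word $\gamma v$ such that $H_p\gamma$ is good, where $H_p$ is again computed in $\B$. By condition 3 and (T3), $q$ accepts $u{\star}v$ in $\B$.
\end{proof}

\subsection{Two-sided pruning}

On real words, rule (P) is correct because one can choose an accepting trace whose states are $\sqsubseteq$-maximal. Maximality says that \emph{all} larger states reject the rest of the word, whereas consistency controls only $k$ cosets at a time. The proof therefore shows that maximality is eventually governed by a single large subgroup.

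\begin{lemma}\label{lem:P}
In the situation of rule (P), suppose that $r\preceq r'$ implies $\ext r_\A\subseteq\ext{r'}_\A$. Then $\ext\A\subseteq\ext\B$.
\end{lemma}

\begin{proof}
Let $W$ range over words with at most one $\star$. A state $p$ \emph{covers} $W$ if some $p'\sqsupseteq p$ accepts $W$ in $\A$. It is \emph{$W$-maximal} if it covers $W$ and no $p'\sqsupset p$ does.

Let $\J$ be the NFA on the same states that has a transition $p\go\sigma r$ whenever $p\sqsubseteq p'\go\sigma r'\sqsubseteq r$ in $\A$. Its accepting states are those below an accepting state of $\A$. Then $\sqsubseteq$ is a backward simulation from $\J[p]$ to $\A[\{p'\mid p'\sqsupseteq p\}]$, and $\sqsupseteq$ is a forward simulation in the other direction. By Lemma~\ref{lem:S} and its mirror, $p$ covers $W$ iff $p$ accepts $W$ in $\J$.

A trace $p_0\go{\sigma_1}\cdots\go{\sigma_j}p_j$ of $\J$ without $\star$ is \emph{maximal for $W$} if every $p_i$ is $\sigma_{i+1}\cdots\sigma_jW$-maximal. We use two facts, for words $z$ without $\star$.
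\begin{enumerate}
\item[(a)] If $p$ is $zW$-maximal, then some trace from $p$ on $z$ is maximal for $W$.
\item[(b)] If a trace from $p$ to $r$ on $z$ is maximal for $W$, and some $r'\sqsupseteq r$ accepts $W$ in $\B$, then some $p'\sqsupseteq p$ accepts $zW$ in $\B$.
\end{enumerate}
For (a), repeatedly take a successor that covers the rest of the word, and raise it to a maximal such state. For (b) it suffices to treat one letter $z=\sigma$. Backward simulation gives $p'\go\sigma r'$ in $\A$ with $p'\sqsupseteq p$. By Lemma~\ref{lem:S}, $r'$ accepts $W$ in $\A$. If this transition were deleted, then a state strictly above $p$ would accept $\sigma W$ in $\A$, contrary to maximality.

Facts (a) and (b) show that if $W$ has no $\star$ and $p$ is $W$-maximal, then some $p'\sqsupseteq p$ accepts $W$ in $\B$. States above initial states are initial, so this proves the lemma for such words.

Now let $\A$ accept $u{\star}v$. Form a graph whose vertices are the pairs $(p,\gamma)$ such that $\gamma\in\Gamma$ and $p$ is $\gamma{\star}v$-maximal. It has an edge from $(p,\gamma)$ to $(r,\delta^{-1}\gamma)$ if some trace from $p$ to $r$, on a word of class $\delta\in\Gamma$, is maximal for $\delta^{-1}\gamma{\star}v$. Edges compose, and by (a) every vertex has an outgoing edge for every $\delta$. By (a) there is also a trace on $u$, maximal for $\star v$, from an initial state $p_0$ to some state $p_1$. Fix a terminal strongly connected component of the graph that is reachable from $(p_1,e)$. Let $R_p$ be the set of all $\gamma$ such that $(p,\gamma)$ lies in it.

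\medskip\noindent\emph{Claim.} Let $\gamma,\gamma'\in R_p$ and let $z$ have class $\delta\in\Gamma$. Put $W=\delta^{-1}\gamma{\star}v$ and $W'=\delta^{-1}\gamma'{\star}v$. Then every trace from $p$ on $z$ that is maximal for $W$ is maximal for $W'$.

\medskip
We first make an observation. Let $z=z_1z_2$, and suppose that a trace from $p$ to $r$ on $z_1$ is maximal for $z_2W$. By (a) it extends along $z_2$ to an edge that leaves $(p,\gamma)$. Another edge returns to $(p,\gamma)$, and its word must have class $\delta^{-1}$. So $r\go{z_2\delta^{-1}}p$ in $\J$. Since $p$ covers $\gamma'{\star}v$, the state $r$ covers $z_2W'$. The same holds with $W$ and $W'$ exchanged.

Suppose that the claim fails. Let $r$, reached after $z_1$, be the first state of the trace that is not $z_2W'$-maximal. Then $z_1$ is nonempty. By the observation $r$ covers $z_2W'$, so some $r'\sqsupset r$ is $z_2W'$-maximal. Replacing $r$ by $r'$ gives a trace on $z_1$ that is maximal for $z_2W'$. By the observation $r'$ covers $z_2W$. This contradicts the maximality of $r$ and proves the claim.

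\medskip
By the claim, an edge from $(p,\gamma)$ to $(r,\delta^{-1}\gamma)$ in the terminal component gives $\delta^{-1}R_p\subseteq R_r$. Hence all nonempty sets $R_p$ have the same size. Their union is $\Gamma$, so this size is at least $|\Gamma|/w$. Choose $p$ with $e\in R_p$ and put $H=R_p$. For $h\in H$, the edge from $(p,e)$ to $(p,h)$ gives $hH\subseteq H$. Thus $H$ is a large subgroup.

By (T1), $p$ covers a word $\gamma v$ such that $H\gamma$ is good. Moreover, $p$ is $\gamma v$-maximal. Otherwise, by (T2), some $p'\sqsupset p$ would accept $h{\star}v$ with $h\in H$, and $(p,h)$ would not be a vertex. Hence some $p'\sqsupseteq p$ accepts $\gamma v$ in $\B$. By (T2), $p'$ accepts $h{\star}v$ in $\B$ for some $h\in H$. Since $(p,h)$ is reachable from $(p_1,e)$, there is a trace from $p_0$ to $p$ on a word $uz$, with $z$ of class $h^{-1}$, that is maximal for $h{\star}v$. By (b), $\B$ accepts $uzh{\star}v$, and hence $u{\star}v$.
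\end{proof}

\subsection{Derivations}

\begin{theorem}\label{thm:inv}
If $\A\le\B$ has a simulation-based derivation of width $w$ with $k$ pebbles, then $\ext\A\subseteq\ext\B$. If every instance of (L) satisfies this inclusion, then the same holds for all derivations of width $w$ with $k$ pebbles.
\end{theorem}

\begin{proof}
Use induction on the derivation, with the three lemmas above and their mirrors. It remains to treat (M). Let the NBA $\A$ accept a word with at most one $\star$. Insert $\#$ into the word at every visit of an accepting trace to $F$. Every prefix that ends in $\#$ is accepted by $\A^\#$, and hence by $\B^\#$. By K\"onig's Lemma, $\B^\#$ has an infinite trace on the marked word from an initial state. The automata $\B$ and $\B^\#$ have the same $\star$-transitions. So deleting the $\#$-loops gives an accepting trace of $\B$.
\end{proof}

\section{The pigeonhole automata}\label{sec:php}

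Let $m\ge3$ and $n=4m-1$. The NFA $\PP_n$ has the states $\Omega=\{0,\dots,n-1\}$ and two letters. The letter $a$ adds $1$ modulo $n$. The letter $b$ exchanges $0$ and $1$ and fixes the other states. We take
\[
I=\{0,\dots,2m-1\},\qquad F=\{2m-1,\dots,n-1\}.
\]
Every word permutes $\Omega$, and $|I|=|F|=2m>n/2$. So $\PP_n$ is universal.

We use the following consequence of \cite[Theorem~5.2B]{DM}. Let $n\ge11$ be odd and $1\le r\le n/2$. If a subgroup $H$ of the symmetric group $\mathrm{Sym}(\Omega)$ has index less than $\binom nr$, then there is $\Delta\subseteq\Omega$ with $|\Delta|<r$ such that $H$ contains every even permutation that fixes $\Delta$ pointwise. We call such a set $\Delta$ a \emph{support} of $H$.

\begin{theorem}\label{thm:php}
Let $k\ge1$ and $r=\lceil 2m/(k+1)\rceil$.
\begin{enumerate}
\item If $\B$ is a universal NFA with fewer than $n$ states, then every simulation-based derivation of $\B\le\PP_n$ with $k$ pebbles has width at least $\binom nr$. For $k=1$ this is $\binom nm$.
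\item There is a derivation of $\U\le\PP_n$ of width $2\binom nm$ that uses only ordinary forward and backward simulations.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Suppose that there is a derivation of width $w<\binom nr$. Let $\Sigma_0=\{a,b\}$ and $G=\mathrm{Sym}(\Omega)$, and let $\varphi$ be the action of words in $\PP_n$. Let $H$ have index at most $w$. Call a right coset of $H$ good if, for some support $\Delta$ of $H$, it has an element that maps no point of $\Delta\cap I$ into $F$.

We check that this family is $k$-consistent. Let $Hg$ be good, as witnessed by $\Delta$ and $g$. Let $H_1,\dots,H_k$ have supports $\Delta_1,\dots,\Delta_k$, and put $E=(\bigcup_i\Delta_i)\setminus\Delta$. Since $(k+1)(r-1)\le 2m-1$, we have $|E|\le 2m-1-|\Delta|$. At least $2m-1-|\Delta|$ points outside $\Delta$ are mapped by $g$ outside $F$. Some permutation $h$ that fixes $\Delta$ pointwise maps $E$ into these points. We can take $h$ even, because at least two points lie outside $\Delta\cup E$. Then $hg\in Hg$, and $hg$ witnesses that every $H_ihg$ is good.

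For the second property, note that $\Delta g$ is a support of $g^{-1}Hg$, and that $g^{-1}$ maps no point of $\Delta g\cap F$ into $I$. So inverting cosets exchanges the roles of $I$ and $F$, and the same argument applies.

The automaton $\B$ accepts $e$, so it has a certificate from an initial to an accepting state. By Lemma~\ref{lem:cert}(2), its image is a coset of a subgroup of index less than $n$. This subgroup has the empty set as a support. Hence the certificate is good, and $\B$ accepts $\star$.

In $\PP_n$, consider the image $Hg$ of a certificate for $(i,f)\in I\times F$. All its elements map $i$ to $f$. So $H$ fixes $i$, and $i$ lies in every support of $H$. Hence $Hg$ is not good, and $\PP_n$ rejects $\star$. This contradicts Theorem~\ref{thm:inv}.

(2) Split $I$ into two sets $I_1,I_2$ of size $m$. Let $\D(S,X)$ be the deterministic automaton on the $m$-element subsets of $\Omega$, with initial state $S$ and accepting set $X$. Let $X_1$ consist of the subsets that meet $F$, and $X_0$ of the others. Then
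\[
\U\;\le\;\D(I_1,X_0\cup X_1)\;\le\;\D(I_1,X_1)\uplus\D(I_1,X_0)\;\le\;\D(I_1,X_1)\uplus\D(I_2,X_1)\;\le\;\PP_n.
\]
The first step is a forward simulation. The second is the backward simulation that relates a set to its two copies. The third is a forward simulation, given by equality on the first summand and by disjointness on the second. It respects acceptance because two disjoint $m$-element sets cannot both avoid $F$. The last step is the backward simulation that relates a set to its elements.
\end{proof}

By Sec.~\ref{sec:covered}, part (1) applies to every sequence of quotienting, pruning and saturation steps, and their inverses, that leads from $\PP_n$ to a smaller automaton. The bound is superpolynomial whenever $k=o(n)$.

\section{The linear preorder}\label{sec:lin}

For an NFA $\A$ and a word $z$, let $T_z(x,y)$ be the number of traces on $z$ from $x$ to $y$. We extend this to sets of states by summation. In $\PP_n$ every $T_z$ is a permutation matrix, and so
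\begin{equation}\label{eq:count}
T_z(I,F)=|I|-T_z(I,\Omega\setminus F)=1+T_z(\Omega\setminus I,\Omega\setminus F).
\end{equation}
Thus (S) and (L) derive $\U\le\PP_n$ in width $n+1$. Identities of this kind can be found automatically.

\begin{definition}
Let $p\lin q$ if there are reals $\lambda\ge1$ and $c_{xy}\ge0$ such that
\[
\lambda\,T_z(q,F)=T_z(p,F)+\sum_{x,y\in Q}c_{xy}\,T_z(x,y)\qquad\text{for all }z\in\Sigma^*.
\]
\end{definition}

Let $\PP_n^+$ be $\PP_n$ with two more accepting states. The state $s$ is the only initial state, and it has the outgoing transitions of all states in $I$. The state $t$ has a loop on each letter. Rule (S) gives $\PP_n\le\PP_n^+\le\PP_n$.

\begin{theorem}\label{thm:lin}
\begin{enumerate}
\item The relation $\lin$ is a PTIME computable preorder that implies language inclusion. If $p\lin q$, then $\A[p]\le\A[q]$ has a derivation of width $|Q|^2+|Q|$.
\item In $\PP_n^+$ we have $t\lin s$, but every simulation-based derivation of $\PP_n^+[t]\le\PP_n^+[s]$ with $k$ pebbles has width at least $\binom{n}{\lceil 2m/(k+1)\rceil}$.
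\item Direct simulation is not contained in $\lin$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Reflexivity and language inclusion are immediate. Transitivity follows by substituting one identity into the other. The identity is linear in $T_z$, so it suffices to impose it on a basis of the span of these matrices. Breadth-first search finds such a basis among words of length less than $|Q|^2$, as in \cite{Tz}, and the entries have polynomially many bits. What remains is a linear program.

For the derivation, let $\mathcal C$ have one copy of $\A[x]$ for each state $x$, in which $y$ is accepting with weight $c_{xy}$ whenever $c_{xy}>0$. Then $\A[p]\le\A[p]\uplus\mathcal C$ by (S), and $\A[p]\uplus\mathcal C\le\A[q]$ by (L).

(2) The state $t$ has one accepting trace on every word $z$. The state $s$ has $T_z(I,F)$ of them; for the empty word this holds because $|I\cap F|=1$. So $t\lin s$ by \eqref{eq:count}. The lower bound follows from Theorem~\ref{thm:php}, since $\U\le\PP_n^+[t]$ and $\PP_n^+[s]\le\PP_n$.

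(3) Take two accepting states with $T_a=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and $T_b=\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$. They simulate each other. The matrices $T_z$ span all $2\times2$ matrices, so $\lin$ is the identity.
\end{proof}

The preorder $\lin$ can be used wherever the rules of \cite{CM} allow forward finite trace inclusion. On an NBA one computes it in $\A^\#$ with all states accepting. By K\"onig's Lemma it then under-approximates direct trace inclusion.

In $\PP_n^+$ the state $t$ simulates every state. So quotienting by the transitive closure of the union of $\lin$ and direct simulation merges $s$ and $t$. Pruning then deletes the transitions from the merged state into $\Omega$, and removing dead states leaves $\U$.

\section{A barrier for simulation and linear algebra combined}\label{sec:lift}

\subsection{Automata from formulas}

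Let $\Phi$ be a 3-CNF formula in $n$ variables. A \emph{pseudo-distribution of level $\ell$} for $\Phi$ is a function $\nu\colon\{0,1\}^n\to\R$ of total mass $1$ with two properties. Every subcube that fixes at most $\ell$ variables has nonnegative mass. For every clause, the subcube that falsifies it has mass $0$. These are the solutions of the Sherali--Adams relaxation. The following is known even for the stronger sum-of-squares relaxation.

\begin{theorem}[Grigoriev \cite{Gr}, Schoenebeck \cite{Scho}]\label{thm:SA}
For infinitely many $n$ there is an unsatisfiable 3-CNF formula with $n$ variables and $O(n)$ clauses that has a pseudo-distribution of level $\Omega(n)$.
\end{theorem}

Let $G=A_5^n$, where $A_5$ is the alternating group on $\{1,\dots,5\}$. An element $g$ encodes the assignment $\mathrm{val}(g)$ in which variable $i$ is true iff $g_i$ fixes the point $1$. The alphabet $\Sigma_0$ has $2n$ letters, which $\varphi$ maps to two generators of each factor of $G$.

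The NFA $\A_\Phi$ is a disjoint union of deterministic automata, one for each clause. The automaton of a clause tracks the image of the point $1$ in the coordinates of its variables, which takes at most $125$ states. It accepts $z$ iff $\mathrm{val}(\varphi(z))$ falsifies the clause. So $\A_\Phi$ is universal iff $\Phi$ is unsatisfiable.

\begin{theorem}\label{thm:lift}
Let $\Phi$ have a pseudo-distribution of level $\ell$, and let $\B$ be a universal NFA with at most $\ell$ states. Then every derivation of $\B\le\A_\Phi$ with $k$ pebbles, using any of the rules, has width greater than $2^{\ell/(k+5)}$.
\end{theorem}

For the proof, suppose that there is a derivation of width $w\ge2$ with $(k+5)\log_2w\le\ell$. Put
\[
c=\lfloor 2\log_5w\rfloor,\qquad d=\lfloor\log_3(4w^6)\rfloor .
\]
Then $(k+1)c\le\ell$, $\;c+d\le6\log_2w\le\ell$, and $d\ge3$.

\subsection{Good cosets}

\begin{lemma}\label{lem:junta}
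A subgroup $H$ of index $j$ in $G$ contains all but at most $2\log_5j$ of the factors $A_5$. Membership in a coset of $H$, or of a conjugate of $H$, is determined by the remaining coordinates.
\end{lemma}

\begin{proof}
Let $K_i$ be the projection to coordinate $i$ of those elements of $H$ that are trivial on all earlier coordinates. Define $K_i'$ in the same way with the later coordinates. Then $|H|=\prod_i|K_i|=\prod_i|K_i'|$. The commutator of an element of the first kind with one of the second kind is trivial outside coordinate $i$. Since $A_5$ is generated by commutators, $K_i=K_i'=A_5$ implies that $H$ contains the $i$-th factor. Proper subgroups of $A_5$ have index at least $5$. So every factor that is not contained in $H$ contributes at least $5$ to $j^2=\prod_i[A_5:K_i][A_5:K_i']$. The second statement holds because the factors are normal.
\end{proof}

Let $\nu$ be the pseudo-distribution. Define $\mu\colon G\to\R$ by spreading the mass of each assignment evenly over the elements that encode it. A function on $G$ has \emph{degree at most $j$} if it is a sum of functions that each depend on at most $j$ coordinates. We have:
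\begin{enumerate}
\item[($\mu$1)] Every set that is determined by at most $\ell$ coordinates has nonnegative mass.
\item[($\mu$2)] If $C$ is determined by $j$ coordinates and $\mu(C)=0$, then $\sum_{g\in C}\mu(g)\psi(g)=0$ for every $\psi$ of degree at most $\ell-j$.
\end{enumerate}
For ($\mu$2), split $C$ according to $\ell-j$ further coordinates. The parts have nonnegative masses with sum $0$.

Call a coset $C$ of a subgroup of index at most $w$ good if $\mu(C)>0$. By Lemma~\ref{lem:junta}, every coset of such a subgroup is determined by $c$ coordinates. This family is $k$-consistent. Indeed, the sets $C\cap H_1g\cap\dots\cap H_kg$ with $g\in C$ partition $C$, so one of them has positive mass. It is determined by $(k+1)c$ coordinates, so by ($\mu$1) the cosets $H_ig$ that contain it have positive mass. Left cosets are treated in the same way. From now on $\star$ is the phantom letter of this family.

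\subsection{Linear algebra preserves the phantom letter}

We show that the series of a weighted automaton determines whether it accepts $u{\star}v$. The idea is to average the series over long words with respect to $\mu$. The difficulty is that traces with bad certificates may weigh exponentially more than those with good ones. Their contribution must therefore cancel exactly, and we achieve this by a filter that removes all terms of high degree.

Fix two weighted NFA $\A$ and $\A'$ with at most $w$ states each. Let $Q$ be the disjoint union of their state sets, and let $T_z$ now be the weighted transition matrix of $z$ on $Q$. Choose $z\in\Sigma_0^+$ such that $T_z$ has minimal rank. After replacing $z$ by $eze$, its class $\zeta$ lies in $\Gamma$. For $\gamma\in\Gamma$, let $x_\gamma$ be the word $z\,(\zeta^{-1}\gamma\zeta^{-1})\,z$, which has class $\gamma$.

Let $V$ and $V_0$ be the image and the kernel of $T_z$ on column vectors. Every $T_{x_\gamma}$ kills $V_0$. By minimality of the rank it maps $V$ bijectively to $V$. Hence $\R^Q=V\oplus V_0$, and $V$ is a representation of the free group on the symbols $x_\gamma$.

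These symbols act on functions $\Psi\colon G\to\R^Q$, that is, on $\R^Q\otimes\R^G$, by
\[
(x_\gamma\Psi)(g)=T_{x_\gamma}\Psi(\varphi(\gamma)^{-1}g).
\]
The action extends to noncommutative polynomials in the $x_\gamma$. Put $\xi=\sum_{\gamma\in\Gamma}x_\gamma$. We write $\Psi(q,g)$ for entry $q$ of $\Psi(g)$. The degree of $\Psi$ is the largest degree of a function $\Psi(q,\cdot)$.

\begin{lemma}\label{lem:filter}
There is a real polynomial $\pi$ in the $x_\gamma$ such that
\begin{enumerate}
\item $\xi\pi\Psi$ has degree at most $d$ for every $\Psi$, and
\item $\xi\pi\Psi=\xi\Psi$ for every $\Psi$ of degree at most $2c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work over $\mathbb C$ and take the real part of $\pi$ at the end. An irreducible representation of $G$ is a tensor product of $n$ irreducible representations of $A_5$. If $j$ of them are nontrivial, we say that it has degree $j$. Its dimension then lies between $3^j$ and $5^j$. The functions of degree at most $j$ form the sum of the isotypic components of $\mathbb C^G$ of degree at most $j$. Let $X_{\rm low}$ and $X_{\rm high}$ be the sums of the components of degree at most $2c$ and greater than $d$, respectively.

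We claim that $V\otimes X_{\rm low}$ and $V\otimes X_{\rm high}$ have no common composition factor $U$. As a factor of the first, $U$ would have dimension at most $2w\cdot5^{2c}\le2w^5$. As a factor of the second, it would be a factor of $V'\otimes\rho$, where $V'$ is a composition factor of $V$ and $\rho$ is irreducible of degree greater than $d$. In characteristic $0$, a tensor product of finite-dimensional irreducible representations of a group is semisimple \cite{Ch}. So $U$ embeds in $V'\otimes\rho$. This gives a nonzero, and hence surjective, morphism $U\otimes(V')^*\to\rho$. Thus $3^{d+1}\le\dim\rho\le4w^6$, contrary to the choice of $d$.

It follows that the annihilators of the two modules sum to the whole polynomial algebra. Otherwise the quotient by their sum would have a simple module. It would be a composition factor of both modules, since every simple module of a finite-dimensional algebra occurs in every faithful module. So some $\pi$ acts as the identity on $V\otimes X_{\rm low}$ and as zero on $V\otimes X_{\rm high}$. Finally, both $\xi$ and $\xi\pi$ kill $V_0\otimes\mathbb C^G$.
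\end{proof}

Fix a word $v$, and let $\eta$ be the vector of accepting weights. Let $\Psi_0(1)=T_v\eta$ and $\Psi_0(g)=0$ for $g\ne1$. Put $\Psi_t=\xi^t\Psi_0$. Then $\Psi_t(q,g)$ is the total weight with which $q$ accepts the words $x_{\gamma_1}\cdots x_{\gamma_t}v$ such that $\varphi(\gamma_1\cdots\gamma_t)=g$.

\begin{lemma}\label{lem:mix}
As $t\to\infty$, we have $\Psi_t(q,g)=(1+o(1))\,\Theta_t(q,g)$ for all $q$ and $g$, where each $\Theta_t(q,\cdot)$ is a nonnegative combination of indicator functions of cosets of subgroups of index at most $w$.
\end{lemma}

\begin{proof}
We regard each $x_\gamma$ as one step. Let $p$ be recurrent. Consider the pairs $(r,\delta)$ such that $r$ is in the component of $p$ and $p\go\delta r$. On these pairs define a matrix by
\[
E\big((r,\delta),(r',\delta')\big)=T_{x_{\delta^{-1}\delta'}}(r,r').
\]
All its entries are positive by Lemma~\ref{lem:cert}(1). It is invariant under $(r,\delta)\mapsto(r,h\delta)$ for $h\in H_p$, and hence so is its left Perron vector. The entry of $E^j$ from $(p,e)$ to $(r,\delta)$ is the total weight of the $j$-step traces from $p$ to $r$ whose word has class $\delta$. For fixed $r$, the possible $\delta$ form one coset of $H_p$. By the Perron--Frobenius theorem, this weight is constant on that coset up to a factor $1+o(1)$ as $j\to\infty$.

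Now mark $w$ consecutive stretches of $j=\lfloor t/w\rfloor$ steps at the start of each trace counted by $\Psi_t(q,\cdot)$. Two of their $w+1$ endpoints coincide, so some stretch has both endpoints $p,r$ in one component. Group the traces by the position of the first such stretch, its endpoints, and all steps outside it. Within a group, the stretch ranges over all $j$-step traces from $p$ to $r$. So up to a factor $1+o(1)$, uniformly over the groups, a group contributes a nonnegative multiple of the indicator function of a two-sided translate of $\varphi(H_p)$.
\end{proof}

\begin{lemma}\label{lem:L}
If $\A$ and $\A'$ have the same series, then $\ext\A=\ext{\A'}$.
\end{lemma}

\begin{proof}
The claim is clear for words without $\star$, so fix a word $u{\star}v$. Expand $\xi\pi\xi^t=\sum_y\kappa_{t,y}\,y$ into monomials $y$. For a series $f$, put
\[
\Lambda_t(f)=\sum_y\kappa_{t,y}\;\mu(\varphi(y))\;f(ueyv).
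\]
Let $f$ be the series of $\A$. We show that, for large $t$, the number $\Lambda_t(f)$ is positive if $\A$ accepts $u{\star}v$ and is zero otherwise. The same argument applies to $\A'$, which proves the lemma.

Let $\theta$ be the row vector of weights that $\A$ reaches after $ue$. Let $p$ range over the recurrent states that are reachable by $ue$. By Lemma~\ref{lem:cert}(3,4), the support of $\theta$ is the union of the sets $\{q\mid p\go e q\}$. Write $\theta=\sum_p\theta_p$, where $\theta_p\ge0$ has exactly this set as its support. Then $(\theta_pT_y)(q)>0$ iff $p\go y q$, for every nonempty monomial $y$. We have
\[
\Lambda_t(f)=\sum_p\sum_C\Lambda^{p,C}(\Psi_t),\qquad\text{where}\quad
\Lambda^{p,C}(\Psi)=\sum_{g\in C}\mu(g)\;\theta_p\cdot(\xi\pi\Psi)(g)
\]
and $C$ ranges over the right cosets of $\varphi(H_p)$. If $C$ is not good, then $\mu(C)=0$, and $\Lambda^{p,C}=0$ by Lemma~\ref{lem:filter}(1) and ($\mu$2).

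Let $C$ be good. The linear functional $\Lambda^{p,C}$ does not depend on $t$, and it reads its argument only on the set
\[
Z=\{(q,g)\mid p\go\delta q\text{ and }\varphi(\delta)g\in C\text{ for some }\delta\in\Gamma\}.
\]
Let $s_t$ be the maximum of $\Psi_t$ on $Z$. For $t\ge1$, we have $s_t>0$ iff $p$ accepts some $\gamma v$ with $\varphi(\gamma)\in C$. By (T3), this happens for some $p$ and some good $C$ iff $\A$ accepts $u{\star}v$. If $s_t=0$, then $\Lambda^{p,C}(\Psi_t)=0$. It remains to show that $\Lambda^{p,C}(\Psi_t)>0$ for large $t$ when $s_t>0$.

Let $\Theta_t'$ be equal to $\Theta_t$ on $Z$ and to $0$ elsewhere. For fixed $q$, the set $\{g\mid(q,g)\in Z\}$ is a union of translates of $C$. It is therefore determined by the same $c$ coordinates as $C$. So $\Theta'_t$ has degree at most $2c$. By Lemmas~\ref{lem:mix} and~\ref{lem:filter}(2),
\begin{align*}
\Lambda^{p,C}(\Psi_t)&=\Lambda^{p,C}(\Theta_t')+o(s_t)\\
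&=\sum_{\delta\in\Gamma}\sum_q(\theta_pT_{x_\delta})(q)\sum_{g\in C}\mu(g)\,\Theta_t'\big(q,\varphi(\delta)^{-1}g\big)+o(s_t).
\end{align*}
Each innermost sum is a nonnegative combination of masses of sets that are determined by $2c$ coordinates. It is thus nonnegative by ($\mu$1).

Choose $(q,g_0)\in Z$ with $\Psi_t(q,g_0)=s_t$, and $\delta_0$ with $p\go{\delta_0}q$ and $\varphi(\delta_0)g_0\in C$. Keep only the terms with this $q$ and with $\delta=h\delta_0$, where $h\in H_p$. Their coefficients $(\theta_pT_{x_\delta})(q)$ are at least some $\varepsilon>0$ that does not depend on $t$. The sum $\sum_{h\in H_p}\Theta_t'(q,\varphi(h\delta_0)^{-1}g)$ has the same value for all $g\in C$, and this value is at least $\Theta_t'(q,g_0)$. Therefore
\[
\Lambda^{p,C}(\Psi_t)\ge\big(\varepsilon\mu(C)-o(1)\big)\,s_t,
\]
which is positive for large $t$.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
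By Lemma~\ref{lem:L} and Theorem~\ref{thm:inv}, the assumed derivation gives $\ext\B\subseteq\ext{\A_\Phi}$.

In $\A_\Phi$, consider a certificate from an initial to an accepting state. Its image in $G$ lies in the set of elements that falsify one particular clause. That set has mass $0$ and is determined by three coordinates. Since $c+3\le\ell$, the image has mass $0$ by ($\mu$2). So $\A_\Phi$ rejects $\star$.

In $\B$, consider a component with $j$ states. By Lemmas~\ref{lem:cert} and~\ref{lem:junta}, all certificates that arise from it are determined by one set of at most $2\log_5j\le j$ coordinates. Hence all certificates of $\B$ are determined by one set of at most $\ell$ coordinates. On these coordinates $\mu$ is a probability distribution. Since $\B$ is universal, the images of the certificates from initial to accepting states cover $G$. One of them has positive mass. So $\B$ accepts $\star$, a contradiction.
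\end{proof}

Together with Theorem~\ref{thm:SA} we obtain our main result.

\begin{corollary}\label{cor:main}
There is $\varepsilon>0$ such that, for infinitely many $N$, some universal NFA $\A$ with $N$ states and $O(N)$ letters has the following property. For every $k\ge1$ and every universal NFA $\B$ with at most $\varepsilon N$ states, every derivation of $\B\le\A$ with $k$ pebbles has width at least $2^{\varepsilon N/k}$.
\end{corollary}

By Theorem~\ref{thm:lin}(1), the same bound holds, with a smaller $\varepsilon$, for reductions that use $\lin$ and its mirror as primitives. Width $2^N$ suffices by the subset construction.

\begin{remark}
Two letters give the bound $2^{\Omega(N/(k\log N))}$. Encode the $2n$ letters by binary blocks of a common length $O(\log n)$, let unused blocks act trivially, and take the blocks as $\Sigma_0$. The automaton of a clause has to recognize at most six blocks, so it needs $O(\log n)$ states. Declare the states inside blocks accepting. The proof is unchanged.
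\end{remark}

For an NFA $\A$, let $\A^\$$ be the following NBA for $\LL(\A)\$^\omega$. It has one new state, which is its only accepting state. This state has a $\$$-loop and a $\$$-transition from every state of $F$. If $\A$ is universal, then $\A^\$$ is equivalent to an NBA with two states.

\begin{corollary}\label{cor:nba}
The lower bounds of Theorem~\ref{thm:php}(1), Theorem~\ref{thm:lift} and Corollary~\ref{cor:main} hold for NBA, with the hard instance $\A$ replaced by $\A^\$$, and with $\B$ ranging over the equivalent NBA of the stated size.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:inv} applies to NBA. Since $\A$ rejects $\star$, the NBA $\A^\$$ rejects $\star\$^\omega$. In $\B$, the certificates from initial states to states that accept $\$^\omega$ cover $\Gamma$. The arguments above show that one of them is good, so $\B$ accepts $\star\$^\omega$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

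Iterated quotienting, pruning and saturation with simulation preorders cannot avoid exponentially large automata in the worst case. Linear algebra provides an orthogonal polynomial-time method that overcomes this barrier on the pigeonhole automata. The combination of both methods again needs exponential size, for every fixed number of pebbles. These are worst-case results, and they are consistent with the strong performance on benchmarks reported in \cite{CM}.

Our hard instances contain large groups. In a counter-free automaton the letter $\star$ acts like the real word $e$, so the method gives no bound there. We do not know whether polynomial width suffices for counter-free NFA. It is also open whether the barrier persists when counting modulo primes or sums of squares are added to the rules. Finally, it would be useful to measure the effect of the linear preorder on automata that arise in applications.

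\end{document}
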